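\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Rd}{\mathsf{R}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\one}{\mathbf{1}}

\title{What Calibration Guarantees in Ensemble-Based Debiasing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ensemble-based debiasing divides out the predictions of a bias-only model, and calibrating that model has been found to help. We ask what perfect calibration guarantees about the bias that remains. A single calibrated round can strengthen the bias: with $K$ balanced classes it can divide the Bayes error of the bias features by nearly $K$, and we give the sharp bound. Our main theorem determines all the biases that repeated calibrated rounds can produce. For continuous bias features with distinct class-conditional densities, a bias can be approached if and only if the geometric mean of its class-conditional densities is pointwise at least the original one. For example, with two balanced classes the bias can be reversed, and for piecewise constant densities the optimal error after $T$ rounds is $\Theta(1/T)$. It follows that, up to a monotone transformation, the Hellinger--Matusita affinity gives the only continuous measure of bias that a single calibrated round never worsens.
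\end{abstract}

\section{Introduction}
Classifiers often rely on features that predict the label only in the training set. In natural language inference, negation words and word overlap are well-known examples of such \emph{dataset bias}~\cite{gururangan,mccoy}. Ensemble-based debiasing (EBD) methods~\cite{clark,he,zhang} fit a \emph{bias-only model} to these features and then train a \emph{main model} on what the first model leaves unexplained.

Xiong et al.~\cite{xiong} proposed to calibrate the bias-only model between these two stages. Their framework, MoCaD, improves out-of-distribution accuracy on several benchmarks. For two classes, their analysis shows that debiasing deteriorates once the calibration error passes a threshold. It does not say what is gained when the calibration error is zero. A calibrated model may capture only part of the bias, so complete removal cannot be expected. One might still expect that what remains is a weaker version of the original bias, and that a further calibrated model would weaken it again.

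In this paper we determine how much of this expectation is true. One quantity always improves: the geometric mean of the class-conditional densities of the bias features cannot decrease at any point. This is an elementary identity. Our main result is its converse. Apart from the fact that identical classes stay identical, \emph{calibration imposes no other constraint} on the outcome of repeated debiasing. Calibrated rounds can move the bias to other inputs, attach it to other labels, or make it more accurate. The proof treats debiasing as a control system. Although it uses many rounds, it also settles a question about one round, namely which measures of bias a calibrated model is sure not to increase.

Our contributions are as follows.
\begin{itemize}
\item We give the sharp bound on how much one calibrated round can increase the accuracy of the bias features, for any number of classes (Theorem~\ref{thm:one}).
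\item We characterize the biases attainable by calibrated rounds, for any number of classes and any label prior (Theorem~\ref{thm:main}), and find the optimal order of convergence for piecewise constant densities (Theorem~\ref{thm:rate}).
\item We identify all continuous measures of bias that calibrated debiasing never increases (Theorem~\ref{thm:score}). We also show that full calibration, classwise calibration and a single inequality on the mean sample weight permit the same set of outcomes (Corollary~\ref{cor:notions}).
\end{itemize}

\section{Related Work}
\paragraph{Calibration and debiasing.}
The closest work is that of Xiong et al.~\cite{xiong}, whose setting we adopt. Chen et al.~\cite{chen} balance labels within strata of a reference model and prove that their method succeeds when that model is ideal. Kina and Petersen~\cite{kina} recalibrate known shortcut groups to a common prevalence. In causal inference, calibration is applied to propensity scores~\cite{deshpande}, and moment conditions on inverse weights are used to fit them~\cite{tan}. The gap between a calibrated model and the true posterior is known as grouping loss~\cite{perez}. We ask what happens to the bias when this gap is unrestricted.

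\paragraph{Side effects of balancing.}
It is known that removing one bias can strengthen another. Li et al.~\cite{li} observe this for visual shortcuts. Serrano et al.~\cite{serrano} find that reweighting against unigram bias worsens bigram bias. Schrouff et al.~\cite{schrouff} study joint balancing, which is the operation in~\eqref{eq:stat} below, and give failure cases and sufficient conditions for success. Bias-only models have also been fitted in sequence, with a different update from ours~\cite{han}, and iterated balancing has been analyzed for fixed target marginals~\cite{liu}. To our knowledge, neither the worst-case amplification nor the set of possible outcomes has been determined.

\paragraph{Ideas used in the proofs.}
The affinity of several distributions is due to Matusita~\cite{matusita}. Its two-class version governs the reweighting step of confidence-rated boosting~\cite{schapire}, and our identity~\eqref{eq:mono} is a close relative of that calculation. The form of Theorems~\ref{thm:main} and~\ref{thm:score} follows the characterization of adiabatic accessibility by entropy~\cite{lieb}, and the $1/T$ lower bound parallels finite-time thermodynamics~\cite{salamon}. We use the Chow--Rashevskii theorem~\cite{chow,agrachev} on finitely many groups of inputs, as is done in ensemble control~\cite{sarychev}, and we discretize by systematic sampling~\cite{madow}.

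\section{Formalization of Calibrated Debiasing}
\label{sec:setup}
An input $X$ consists of signal features $X^S$ and bias features $X^B$. The label $Y$ takes values in $\{1,\dots,K\}$, $K\ge2$, and has a positive prior $\pi$. Labels are \emph{balanced} if $\pi$ is uniform. As in~\cite{clark,xiong}, $X^S$ and $X^B$ are independent given $Y$.

Let $X^B$ take values in a $\sigma$-finite measure space $(\mathcal B,\mu)$, with density $P_y$ given $Y=y$. We assume that each $P_y$ is positive almost everywhere, and call any such tuple $P=(P_1,\dots,P_K)$ of densities a \emph{bias profile}. Bayes' rule gives
\[
\PP(Y=y\mid X)\ \propto\ \PP(Y=y\mid X^S)\,P_y(X^B).
\]
There is no bias exactly when all the $P_y$ coincide.

A bias-only model is a map $p$ from $\mathcal B$ to the probability simplex. It is \emph{calibrated} if $\PP(Y=y\mid p(X^B))=p_y(X^B)$ for all $y$. At the population optimum, product-of-experts training and inverse reweighting both divide the posterior by $p$~\cite{xiong}. We keep the prior factor $\pi_y$, which has no effect for balanced labels. The main model is then
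\begin{equation}\label{eq:round}
p^m_y(X)\ \propto\ \PP(Y=y\mid X^S)\,Q_y(X^B),\qquad Q_y=(\Rd_pP)_y:=\frac{\pi_yP_y}{p_y}.
\end{equation}
For calibrated $p$ we have $p_y>0$ almost everywhere and $\int Q_y=\E[1\{Y=y\}/p_y]=1$. So $Q$ is again a profile. It describes the dataset with sample weights $\pi_Y/p_Y$, and it is also the bias that the main model retains. We call $P\mapsto\Rd_pP$ a \emph{calibrated round}.

Any finite-valued statistic $Z$ of $X^B$ yields the calibrated model $p=\PP(Y\mid Z)$. We write $\Rd_Z$ for its round:
\begin{equation}\label{eq:stat}
(\Rd_ZP)_y=P_y\,\frac{\PP(Z=z)}{\PP(Z=z\mid Y=y)}\qquad\text{on }\{Z=z\}.
\end{equation}

Rounds can be repeated, as when several biases are removed in turn. Each new model is calibrated on the currently weighted data. The main model is still given by~\eqref{eq:round}, with $Q$ the final profile.

\begin{definition}
A profile $P'$ is \emph{attainable} from $P$ if, for every $\epsilon>0$, finitely many calibrated rounds turn $P$ into a profile $Q$ with $\max_y\|Q_y-P'_y\|_1\le\epsilon$.
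\end{definition}
In this case the main models converge in probability to the one with bias $P'$. Without calibration there would be no restriction on the main model, since $p_y\propto\pi_yP_y/P'_y$ produces the one with bias $P'$ at once.

\section{Analysis of One Round}
\subsection{Theoretical Analysis}
Define the weighted geometric mean of a profile and its integral, the \emph{affinity}, by
\[
G_P=\prod_yP_y^{\pi_y},\qquad M(P)=\int G_P\,d\mu\in(0,1].
\]
The affinity equals $1$ exactly when there is no bias. For two balanced classes it is the Hellinger affinity $\int\sqrt{P_1P_2}$. Taking geometric means in~\eqref{eq:round} gives
\begin{equation}\label{eq:mono}
G_{\Rd_pP}(b)=G_P(b)\,\exp\KL\big(\pi\,\|\,p(b)\big)\ \ge\ G_P(b).
\end{equation}
Thus $1-M$ never increases in a calibrated round.

A more common measure of bias is the accuracy with which $X^B$ alone predicts the label. Let $\err(P)=1-\int\max_y\pi_yP_y$ be the corresponding Bayes error. The next theorem shows that debiasing can lower this error, and by how much.

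\begin{theorem}\label{thm:one}
Suppose that the labels are balanced. For every profile $P$ and calibrated model $p$,
\[
\err(\Rd_pP)\ \ge\ \frac{\err(P)}{K\,(1-\err(P))}.
\]
For every $x\in(0,1-1/K)$ there are profiles and calibrated models for which $(\err(P),\err(\Rd_pP))$ is arbitrarily close to $\big(x,\frac{x}{K(1-x)}\big)$.
\end{theorem}

With three classes, one calibrated round can raise the accuracy of the bias features from about $1/2$ to about $2/3$. With a hundred classes it can raise it from about $10\%$ to about $91\%$.

\subsection{A Worked Example}
\label{sec:example}
The main model can suffer too. Take two balanced classes, a binary signal that equals the label with probability $0.9$, and the profile in Table~\ref{tab:example}. The model $p$ is the posterior given whether $X^B\le2$, so it is perfectly calibrated.

\begin{table}[ht]
\centering
\caption{A calibrated round that hurts. The values on the right are computed from the distributions on the left and rounded.}
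\label{tab:example}
\smallskip
\begin{tabular}{lcccc}
\toprule
$b$&1&2&3&4\\
\midrule
$P_1$&.720&.030&.249&.001\\
$P_2$&.001&.249&.030&.720\\
$p_1$&3/4&3/4&1/4&1/4\\
$Q_1$&.480&.020&.498&.002\\
$Q_2$&.002&.498&.020&.480\\
\bottomrule
\end{tabular}\qquad
\begin{tabular}{lcc}
\toprule
&Before&After\\
\midrule
Affinity&.227&.262\\
Accuracy of $X^B$ alone&.969&.978\\
$I(Y;X^B)$ in bits&.852&.859\\
Debiasing performance&.927&.875\\
Out-of-distribution accuracy&.612&.500\\
\bottomrule
\end{tabular}
\end{table}

Debiasing performance is the criterion of~\cite{xiong}: the probability, under the original training distribution, that the main model agrees with the Bayes rule based on $X^S$. For the out-of-distribution test, $X^B$ keeps its training marginal but is independent of $(X^S,Y)$. At $b\in\{2,3\}$ the bias has odds $8.3$ before the round and $24.9$ after it, while the signal has odds $9$. At $b\in\{1,4\}$ the bias dominates in both cases. The label predicted by the debiased model therefore does not depend on the signal at all.

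\section{Analysis of Repeated Rounds}
\subsection{The Attainable Biases}
We now assume that $\mu$ is atomless. This holds if the bias features have a continuously distributed component. It also holds for discrete features if bias-only models may use an independent uniform random seed, which we then regard as part of $X^B$.

\begin{theorem}\label{thm:main}
Let $P$ and $P'$ be profiles on an atomless space. Then $P'$ is attainable from $P$ if and only if
\begin{enumerate}
\item[(i)] $G_{P'}\ge G_P$ almost everywhere, and
\item[(ii)] $P'_y=P'_j$ for every pair of labels with $P_y=P_j$.
\end{enumerate}
\end{theorem}

Condition (ii) refers to equality of entire densities, so it is vacuous when the densities are pairwise distinct. In that case calibration constrains one combination of the $K$ numbers $P'_1(b),\dots,P'_K(b)$, and from one side only. The theorem also gives the exact worst case for each individual dataset.

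\begin{corollary}\label{cor:worst}
Let the labels be balanced and let $P$ have pairwise distinct densities on an atomless space.
\begin{enumerate}
\item[(a)] For every permutation $\tau$ of the labels, $(P_{\tau(1)},\dots,P_{\tau(K)})$ is attainable.
\item[(b)] The maximum of $1-\err(P')$ over attainable $P'$ is the unique $\alpha\in(1/K,1)$ with
\[
\varphi(\alpha):=K\alpha^{1/K}\Big(\frac{1-\alpha}{K-1}\Big)^{1-1/K}=M(P).
\]
\end{enumerate}
\end{corollary}

For two classes, part (a) says that calibrated debiasing can negate the log-odds that the bias contributes to the main model. Part (b) becomes $\alpha=\frac12(1+\sqrt{1-M(P)^2})$. Consider a bias that is almost decisive on $2\%$ of each class and uninformative elsewhere. Its accuracy is about $51\%$, and calibrated rounds can raise this to about $60\%$.

The proof of Theorem~\ref{thm:main} starts from a difference in orders. A model within $\delta$ of the prior can shift log-odds by order $\delta$, while by~\eqref{eq:mono} it changes $\log G_P$ by only $O(\delta^2)$. So $1/\delta$ such rounds can move the profile a fixed distance with $G_P$ almost unchanged. Calibration restricts the directions of this motion, and for $K\ge3$ some directions that preserve $G_P$ are missing. We recover them as Lie brackets of the available ones. A single further round supplies the required increase of $G_P$.

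\subsection{The Number of Rounds}
A \emph{step profile} is a profile on $[0,1)$, with Lebesgue measure, that is constant on each interval of a finite partition. Step profiles represent finite-valued bias features together with a random seed. A step profile is \emph{regular} if its densities are linearly independent. For $K=2$ this only means that $P_1\ne P_2$. We measure error by
\[
d(Q,P)=\max_y\|\log Q_y-\log P_y\|_\infty,
\]
which controls the logits of the main model uniformly.

\begin{theorem}\label{thm:rate}
Let $P,P'$ be regular step profiles with $G_{P'}\ge G_P$. There is $C<\infty$ such that, for every $T\ge1$, some $T$ calibrated rounds turn $P$ into a profile $Q$ with $d(Q,P')\le C/T$. All but one of these rounds use a model with at most two values. If $G_{P'}=G_P$ and $P'\ne P$, there is $c>0$ such that every sequence of $T$ calibrated rounds gives $d(Q,P')\ge c/T$. The constants depend only on $P$, $P'$ and $\pi$.
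\end{theorem}

\section{Consequences for Calibrated Debiasing}
\subsection{Measuring the Bias}
Fix $\pi$. A \emph{bias score} $\Phi(P)$ is a real-valued function of the law of the random vector $\PP(Y\mid X^B)$ that is continuous under weak convergence. Examples are $1-\err$, $1-M$, the mutual information $I(Y;X^B)$, and the improvement in Brier score due to $X^B$.

\begin{theorem}\label{thm:score}
A bias score satisfies $\Phi(\Rd_pP)\le\Phi(P)$ for every profile $P$ and every calibrated model $p$ if and only if it is a nonincreasing function of $M(P)$.
\end{theorem}

This statement concerns a single round, as used in MoCaD. The increases in accuracy and mutual information in Section~\ref{sec:example} thus have a counterpart for every score that is not a nonincreasing function of the affinity.

\subsection{Choosing the Calibration Criterion}
The experiments in~\cite{xiong} measure \emph{classwise} calibration~\cite{kull}, which asks only that $\PP(Y=y\mid p_y)=p_y$ for each $y$. We compare it with a still weaker requirement. A positive model $p$ \emph{passes the weight test} if its mean sample weight satisfies
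\[
\E\big[\pi_Y/p_Y(X^B)\big]\le1.
\]
Its round is~\eqref{eq:round} followed by normalization of each $Q_y$.

\begin{corollary}\label{cor:notions}
Every classwise calibrated model passes the weight test, and every round that passes the test satisfies $G_Q\ge G_P$. If $P$ has pairwise distinct densities on an atomless space, the same profiles are attainable from $P$ by calibrated models, by classwise calibrated models, and by models that pass the weight test.
\end{corollary}

When the number of rounds is unrestricted, the whole worst-case guarantee of calibration is therefore secured by one expectation per round.

\subsection{Combining Several Bias-only Models}
The effects that need many rounds can be avoided by calibrating jointly. Suppose that finite-valued models $p^1,\dots,p^T$ have turned $P$ into $Q$, and let $Z=(p^1,\dots,p^T)$. Each ratio $Q_y/P_y$ is a function of $Z$, so it cancels in~\eqref{eq:stat}. Hence $\Rd_ZQ$ and $\Rd_ZP$ differ by a factor that does not depend on $y$. A final round on all the outputs together thus gives the same main model as one calibrated round on the original data.

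\section{Conclusions and Future Work}
We have characterized what perfect calibration of bias-only models guarantees. The geometric mean of the class-conditional densities cannot fall and identical classes stay identical. Every profile compatible with these two facts can be approached. The results are worst-case statements about population distributions, and we report no experiments. They do not imply that trained bias-only models usually amplify bias, and they are compatible with the gains reported in~\cite{xiong}. It remains to determine the attainable set when the bias-only models come from a restricted class, and the dependence of the constants in Theorem~\ref{thm:rate} on the profiles.

\appendix

\section{Notations and Tools}
Write $g(v)=\prod_yv_y^{\pi_y}$ for $v\in[0,\infty)^K$. This function is concave and homogeneous of degree one, hence superadditive. Let $\pi^\perp=\{a\in\R^K:\pi\cdot a=0\}$. Unmarked vector norms are maximum norms. We often use
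\[
\|Q_y-P_y\|_1\le e^{d(Q,P)}-1,\qquad |\log G_Q-\log G_P|\le d(Q,P).
\]

The \emph{table} of a step profile on intervals $I_1,\dots,I_n$ is the $n\times K$ matrix $\bP_{iy}=\int_{I_i}P_y$, with rows $\bP_i$. It has positive entries and unit column sums, and every such matrix defines a step profile on these intervals. Regularity means that the table has rank $K$. On $I_i$ we have $G_P=g(\bP_i)/|I_i|$.

\begin{definition}
An \emph{admissible curve} is a curve of tables of rank $K$ of the form
\[
\bP(t)_{iy}=\bP(0)_{iy}\exp\big(a_yH_i(t)\big),\qquad t\in[0,1],
\]
where $a\in\pi^\perp$ and $H:[0,1]\to\R^n$ is smooth, with $H(0)=0$, $\|H'(t)\|\le\frac12$ and $\bP(t)^\top H'(t)=0$.
\end{definition}

Besides Brouwer's fixed point theorem, we use two classical results.

\smallskip\noindent\textbf{Chow--Rashevskii theorem} (\cite{chow}; see \cite[Chapter 5]{agrachev}). Let $\mathcal F$ be a family of smooth vector fields on a connected manifold. Suppose that these fields and their iterated Lie brackets span every tangent space. Then any two points are joined by a finite concatenation of integral curves of fields in $\mathcal F\cup-\mathcal F$.

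\smallskip\noindent\textbf{Lyapunov's theorem}~\cite{lyapunov}. If $\nu_1,\dots,\nu_K$ are finite atomless measures on one space, the set of vectors $(\nu_1(A),\dots,\nu_K(A))$, with $A$ measurable, is convex.

\section{Proof of Theorem~\ref{thm:one}}
\begin{proof}
All probabilities refer to the original distribution. Let $Q=\Rd_pP$ and let $\hat y(X^B)$ be a Bayes rule for $Q$. Define
\[
m_y=\PP(Y=y,\ \hat y\ne y\mid p),\qquad
\beta=\E\big[\max_y\PP(Y=y\mid X^B)\bigm|p\big].
\]
Calibration gives $\beta\ge\max_yp_y$. No rule based on $X^B$ has conditional accuracy above $\beta$, so $\sum_ym_y\ge1-\beta$. By Jensen's inequality,
\[
K\,\err(Q)=\E\sum_y\frac{m_y}{p_y}\ \ge\ \E\,\frac{1-\beta}{\beta}\ \ge\ \frac1{\E\beta}-1.
\]
Since $\E\beta=1-\err(P)$, the bound follows.

For sharpness, put $\alpha=1-x$ and write $1/\alpha=m+t$, with $m\in\{1,\dots,K-1\}$ and $t\in[0,1)$. Let $q$ be the prior with $q_y=\alpha$ for $y\le m$, $q_{m+1}=t\alpha$, and all other entries zero. Consider a label $Y_0$ and an observation $V\in\{1,\dots,K\}$. If $Y_0\le m$, then $V=1$ with probability $1-t$ and $V=m+1$ otherwise. If $Y_0>m$, then $V=Y_0$. Under the prior $q$, the Bayes accuracy is $\alpha(1-t)+\alpha t=\alpha$. Under the uniform prior it is $(1-t+K-m)/K$, so the Bayes error is $(1/\alpha-1)/K$.

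Perturb $q$ and the conditional laws of $V$ to be positive. This changes both errors by arbitrarily little. Draw $Y_0$ from $q$, let $Z$ be uniform modulo $K$ and independent of $(Y_0,V)$, and set $Y=Y_0+Z$ modulo $K$ and $X^B=(Z,V)$. Then $Y$ is balanced, and predicting $Y$ from $X^B$ is equivalent to predicting $Y_0$ from $V$. The round $\Rd_Z$ has weights $1/(Kq_{Y_0})$, so it replaces $q$ by the uniform prior.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
We need four lemmas. The first shows that calibrated rounds can follow an admissible curve.

\begin{lemma}\label{lem:track}
For every admissible curve $P(t)$ there are $C,\eta_0>0$ with the following property. If $d(Q^0,P(0))\le\eta$ and $\eta+1/T\le\eta_0$, then $T$ calibrated rounds, each with a model taking at most two values, turn $Q^0$ into a profile $Q^T$ with $d(Q^T,P(1))\le C(\eta+1/T)$.
\end{lemma}

\begin{proof}
Let $\delta=1/T$. Regard each interval $I_i$ as a circle with a pointer on it. In round $k=0,\dots,T-1$ we choose a vector $s^k\in[-1,1]^n$. On $I_i$, let $\sigma^k=1$ on the half-open arc of relative length $(1+s^k_i)/2$ that starts at the pointer, and let $\sigma^k=-1$ elsewhere. Then move the pointer to the end of this arc. Since the arcs are laid end to end, the number of arcs covering a point differs from their total relative length by at most one. Hence
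\begin{equation}\label{eq:disc}
\Big|\sum_{j<k}\sigma^j(b)-\sum_{j<k}s^j_i\Big|\le2\qquad(b\in I_i).
\end{equation}

We will choose $s^k$ so that
\begin{equation}\label{eq:cal}
\int\sigma^kQ^k_y=-\delta a_y\qquad\text{for all }y.
\end{equation}
Then the event $\sigma^k=\pm1$ has probability $(1\mp\delta a_y)/2$ in class $y$. Its overall probability is $1/2$, because $a\in\pi^\perp$. So the model $p_y=\pi_y(1-\delta a_y\sigma^k)$ is exactly calibrated for $Q^k$, and its round gives
\[
Q^{k+1}_y=Q^k_y/(1-\delta a_y\sigma^k).
\]

Suppose that rounds $0,\dots,k-1$ have been constructed in this way. Put
\[
E_k=\eta+\delta+\Big\|\delta\sum_{j<k}s^j-H(k\delta)\Big\|,\qquad d_k=d(Q^k,P(k\delta)).
\]
Take $\eta_0$ small enough that $\delta\|a\|\le\frac12$. Using~\eqref{eq:disc} and $|\log(1-x)+x|\le x^2$ for $|x|\le\frac12$, we get
\begin{equation}\label{eq:dk}
d_k\le\eta+\|a\|(E_k+2\delta)+\|a\|^2\delta\le C_1E_k.
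\end{equation}
Here and below, constants depend only on the curve.

Let $J(t)=\bP(t)(\bP(t)^\top\bP(t))^{-1}$. By compactness there is $r\in(0,1]$ such that $\|J(t)c\|\le\frac12$ for all $t$ and all $\|c\|\le r$. For $c$ in this cube, consider the choice $s=H'(k\delta)+J(k\delta)c\in[-1,1]^n$, with sign function $\sigma$. Admissibility gives $\int\sigma P_y(k\delta)=(\bP(k\delta)^\top s)_y=c_y$. Therefore
\[
\int\sigma Q^k_y=c_y+R_y(c),\qquad R_y(c)=\int\sigma\,\big(Q^k_y-P_y(k\delta)\big).
\]
The map $R$ is continuous, since the endpoints of the arcs depend continuously on $c$. Suppose that
\begin{equation}\label{eq:small}
\delta\|a\|+2d_k\le r.
\end{equation}
Then $\|R(c)\|\le e^{d_k}-1\le2d_k$, so $c\mapsto-\delta a-R(c)$ maps the cube into itself. Brouwer's theorem gives a fixed point $c$, and $\|c\|\le\delta\|a\|+2d_k$. The corresponding $s^k$ satisfies~\eqref{eq:cal}. By Taylor's theorem and~\eqref{eq:dk},
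\[
E_{k+1}\le E_k+\delta\|J(k\delta)c\|+\delta^2\max_t\|H''(t)\|\le(1+C_2\delta)E_k.
\]
As long as the construction continues, we thus have $d_k\le C_1e^{C_2}(\eta+\delta)$. For small enough $\eta_0$ this implies~\eqref{eq:small}. By induction all $T$ rounds can be constructed, and the same bound holds for $d_T$.
\end{proof}

\begin{lemma}\label{lem:connect}
If $P,P'$ are regular step profiles with $G_P=G_{P'}$, then on some common partition they are joined by a finite concatenation of admissible curves.
\end{lemma}

\begin{proof}
\emph{Step 1: the manifold.} Fix a partition into $n$ intervals and a positive vector $\gamma\in\R^n$. Let $\mathcal M$ be the set of tables of rank $K$ with $g(\bP_i)=\gamma_i$ for all $i$. Use the coordinates $L_{iy}=\log\bP_{iy}$. The row constraints define an affine space with direction space $\mathcal W=\{v\in\R^{n\times K}:v\pi=0\}$. Define a matrix-valued one-form by $\omega_\bP(v)=\bP^\top v$. At a table of rank $K$, it maps $\mathcal W$ onto $\{F\in\R^{K\times K}:F\pi=0\}$, because $v=\bP(\bP^\top\bP)^{-1}F$ is a preimage of $F$.

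The differential of the vector of column sums is the diagonal of $\omega_\bP(v)$. Since $K\ge2$, a matrix with $F\pi=0$ can have any diagonal. So the column sums define a submersion from the affine space to $\R^K$ at each table of rank $K$. It follows that $\mathcal M$ is a smooth manifold, and that $\omega_\bP$ maps its tangent space onto
\[
\mathcal N=\{F\in\R^{K\times K}:F\pi=0,\ F_{yy}=0\text{ for all }y\}.
\]
The kernel is $\{v:v\pi=0,\ \bP^\top v=0\}=\ker\bP^\top\otimes\pi^\perp$. Let $\Pi_\bP$ be the orthogonal projection onto $\ker\bP^\top$. Then this kernel is spanned by the smooth tangent fields
\[
V_{h,a}(\bP)=(\Pi_\bP h)\,a^\top,\qquad\|h\|_2\le\tfrac12,\quad a\in\pi^\perp.
\]
Rescaling $a$ rescales or reverses time. Hence every compact piece of an integral curve of $\pm V_{h,a}$ is, after reparametrization, an admissible curve with $H'(t)=\Pi_{\bP(t)}h$.

\emph{Step 2: the brackets.} Call a table \emph{good} if the row vectors that occur in it at least twice span $\R^K$. We show that at a good table the fields $V_{h,a}$ and their brackets span the tangent space. In coordinates,
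\[
\omega_{yj}=\sum_i\bP_{iy}\,dL_{ij},\qquad d\omega_{yj}=\sum_i\bP_{iy}\,dL_{iy}\wedge dL_{ij}.
\]
Suppose that rows $i\ne i'$ both equal $u$. Take $h=(\mathbf e_i-\mathbf e_{i'})/4$, so that $\Pi_\bP h=h$ at this table. As $\omega$ vanishes identically on our fields, for $a,c\in\pi^\perp$ we obtain
\[
\omega([V_{h,a},V_{h,c}])=-d\omega(V_{h,a},V_{h,c})=-\tfrac18\,\diag(u)\,(ac^\top-ca^\top).
\]
The vectors $u$ span $\R^K$, so linear combinations of brackets have images $\diag(\mathbf e_y)(ac^\top-ca^\top)$ for every $y$. If $a_y=1$ and $c_y=0$, this matrix is $\mathbf e_yc^\top$. Such matrices span $\mathcal N$. The fields themselves span the kernel of $\omega$, which proves the claim.

The spanning property is open. By the Chow--Rashevskii theorem, applied to a connected component of the set where it holds, two tables joined in $\mathcal M$ by a continuous path of good tables are joined by finitely many admissible curves.

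\emph{Step 3: a path of good tables.} Let $\bP,\bP'$ be the tables of the given profiles on a common partition. By the submersion property, there are $r>0$ and a continuous family $\bP[x]$, $\|x\|\le r$, of positive matrices of rank $K$ with the following properties: $\bP[0]=\bP$, the rows have the same values of $g$ as those of $\bP$, and the column sums are $\one+x$. Choose a family $\bP'[x]$ in the same way, with the same $r$.

Take $N$ with $(N-1)/2\ge\max(2,1/r)$ and cut each interval into $N$ equal parts. A table on this finer partition consists of $N$ blocks, where block $\ell$ holds the $\ell$-th part of every interval. We turn $N$ blocks equal to $\bP/N$ into $N$ blocks equal to $\bP'/N$, one block at a time.

The moving block follows the path $\bP_{iy}^{1-t}(\bP'_{iy})^t/N$, $t\in[0,1]$, which preserves the value of $g$ on each row. Its column sums are $(\one-x(t))/N$, where $x(0)=x(1)=0$, and $x(t)\in[0,1]^K$ by H\"older's inequality. Among the other blocks, some $m\ge(N-1)/2$ are equal, say to $\bP/N$. Replace each of them by $\bP[x(t)/m]/N$. If they equal $\bP'/N$, use $\bP'[x(t)/m]/N$ instead. The total column sums are then $\one$, and these $m$ blocks return to their initial value at $t=1$. At least two blocks are equal and of rank $K$ at all times, so every table on the path is good. Steps 1 and 2, applied to the finer partition, finish the proof.
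\end{proof}

\begin{lemma}\label{lem:step}
If $P,P'$ are regular step profiles with $G_{P'}\ge G_P$, then $T$ calibrated rounds can turn $P$ into a profile $Q$ with $d(Q,P')=O(1/T)$. All rounds use finite-valued models, and all but one use at most two values.
\end{lemma}

\begin{proof}
On a common partition put $\gamma_i=g(\bP_i)$, $\gamma'_i=g(\bP'_i)\ge\gamma_i$ and $M'=\sum_i\gamma'_i$. For each $i$ we choose positive probability vectors $q^{i1},q^{i2}$ and positive weights with $\lambda_{i1}+\lambda_{i2}=1$ such that
\[
\lambda_{i1}q^{i1}+\lambda_{i2}q^{i2}=\pi,\qquad g(q^{i\ell})/g(\pi)=\gamma_i/\gamma'_i\quad(\ell=1,2).
\]
If $\gamma_i=\gamma'_i$, take both vectors equal to $\pi$. Otherwise take a chord of the simplex through $\pi$. Since $g$ vanishes at both ends of the chord, there is a suitable point on each side of $\pi$.

Cut $I_i$ into intervals indexed by $(i,\ell,j)$, of relative lengths $\lambda_{i\ell}\gamma'_j/M'$, where $j$ ranges over the original rows. Define two tables on this partition:
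\[
\bU'_{(i,\ell,j),y}=\frac{\lambda_{i\ell}\gamma'_i}{M'}\,\bP'_{jy},\qquad
\bU_{(i,\ell,j),y}=\frac{q^{i\ell}_y}{\pi_y}\,\bU'_{(i,\ell,j),y}.
\]
Both have unit column sums. Both have rank $K$, as can be seen by fixing $(i,\ell)$. On row $(i,\ell,j)$, the function $g$ equals the relative length times $\gamma'_i$ for $\bU'$, and the relative length times $\gamma_i$ for $\bU$. Thus $G_{U'}=G_{P'}$ and $G_U=G_P$. Under $U$, the posterior given the statistic $Z=(i,\ell)$ is $q^{i\ell}$, so $\Rd_ZU=U'$. Moreover, \eqref{eq:stat} gives $d(\Rd_ZQ,U')\le3\,d(Q,U)$ for every profile $Q$.

By Lemma~\ref{lem:connect}, finitely many admissible curves lead from $P$ to $U$ and from $U'$ to $P'$. Follow them by Lemma~\ref{lem:track}, sharing $T-1$ rounds equally among the curves, and apply $\Rd_Z$ between the two groups. Spare rounds use the constant model $\pi$. The number of curves does not depend on $T$, so the final error is $O(1/T)$.
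\end{proof}

\begin{lemma}\label{lem:rank}
Let $P$ be a step profile with pairwise distinct densities, and let $\eta>0$. Finitely many rounds of the form~\eqref{eq:stat} turn $P$ into a regular step profile $U$ with $d(U,P)\le\eta$.
\end{lemma}

\begin{proof}
Suppose that the row space $S$ of $\bP$ is not $\R^K$. It contains the sum of the rows, which is $\one$. It lies in none of the hyperplanes $\{a_y=a_j\}$, $y\ne j$, so it contains a vector $a$ with distinct coordinates. Subtracting a multiple of $\one$, we may assume that $a\in\pi^\perp$. Write $a=\bP^\top s$.

For small $\delta>0$, cut $I_i$ into two parts of relative lengths $(1\pm\delta s_i)/2$, and let $Z$ be the sign. The round $\Rd_Z$ multiplies the profile by $D_\pm=\diag(1/(1\pm\delta a_y))$ on $\{Z=\pm\}$. The new row space is $D_+S+D_-S$. If it had the same dimension as $S$, then $S$ would be invariant under $D=D_-^{-1}D_+$. This diagonal matrix has distinct entries, so $\one,D\one,\dots,D^{K-1}\one$ span $\R^K$ by the Vandermonde determinant. That contradicts $S\ne\R^K$.

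Hence the rank increases. The profile moves by $O(\delta)$ in $d$, so its densities remain distinct for small $\delta$. At most $K-1$ such rounds prove the lemma.
\end{proof}

We can now prove the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Necessity.} Condition (i) follows from~\eqref{eq:mono} by passing to an almost everywhere convergent subsequence. If $P_y=P_j$, then $\PP(Y=y\mid X^B)/\pi_y=\PP(Y=j\mid X^B)/\pi_j$. Conditioning on a calibrated $p$ gives $p_y/\pi_y=p_j/\pi_j$. So the two densities remain equal after each round, and in the limit.

\emph{Reductions.} For sufficiency we use only rounds of the form~\eqref{eq:stat}. Merge labels with equal densities under $P$ and add their priors. This changes neither these rounds nor $G_P$, and by (ii) it is also valid for $P'$. If one label remains, (i) forces $P'=P$. We may thus assume that $K\ge2$ and that the $P_y$ are pairwise distinct. Then $M:=M(P)<1$, by the strict inequality between arithmetic and geometric means. The statement is unchanged if $\mu$ is replaced by an equivalent measure, so we take $\mu$ to be the law of $X^B$. Now $\mu$ is a probability measure, and $P(b)$ lies in the compact set $\{v\ge0:\pi\cdot v=1\}$.

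\emph{Creating slack.} Fix $\epsilon\in(0,1)$ and define the profile
\[
F_y=(1-\epsilon)P'_y+\epsilon\,(G_P+1-M).
\]
Then $\|F_y-P'_y\|_1\le2\epsilon$. Superadditivity of $g$ and (i) give $G_F\ge G_P+\kappa$, where $\kappa=\epsilon(1-M)>0$.

\emph{Passing to tables.} For a finite partition $A_1,\dots,A_n$ of $\mathcal B$ into sets of positive measure, put $\bP_{iy}=\int_{A_i}P_y$ and $\mathbf F_{iy}=\int_{A_i}F_y$. Choose the partition so that
\begin{enumerate}
\item[(a)] the columns of $\bP$ are pairwise distinct;
\item[(b)] $g(\bP_i)\le\int_{A_i}(G_P+\kappa/2)$ for all $i$;
\item[(c)] $\big\|F_y-\sum_i1_{A_i}P_y\,\mathbf F_{iy}/\bP_{iy}\big\|_1\le\epsilon$ for all $y$.
\end{enumerate}
Property (a) holds if the partition refines the sets $\{P_y>P_j\}$. Property (b) holds if $P$ varies little enough on each cell, by uniform continuity of $g$. For (c), the ratios $\mathbf F_{iy}/\bP_{iy}$ are the conditional expectations of $F_y/P_y$ under the density $P_y$. So it suffices to refine the level sets of a simple function within $\epsilon/2$ of $F_y/P_y$ in $L^1(P_y)$. A common refinement has all three properties. By (b) and Jensen's inequality,
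\[
g(\bP_i)<\int_{A_i}G_F\le g(\mathbf F_i)\qquad\text{for all }i.
\]

\emph{Solving the problem for tables.} Let $\hat P,\hat F$ be step profiles with tables $\bP,\mathbf F$ on intervals $I_1,\dots,I_n$. For all small $\eta>0$ we have $G_{\hat F}\ge e^{2\eta}G_{\hat P}$. Lemma~\ref{lem:rank} turns $\hat P$ into a regular step profile $U$ with $d(U,\hat P)\le\eta$. The profile $U'=(1-t)\hat F+tU$ is regular for all but finitely many $t\in[0,1]$, because some $K\times K$ minor of its table is a polynomial in $t$ that is nonzero at $t=1$. Choose such a $t$ with $d(U',\hat F)\le\eta$. Then $G_{U'}\ge G_U$, and Lemma~\ref{lem:step} applies. Taking $\eta$ small, we obtain statistics $Z_1,\dots,Z_T$ on $[0,1)$ whose rounds multiply $\hat P_y$ by a total weight $w_y$ with $\|\hat P_yw_y-\hat F_y\|_1\le\epsilon$ for all $y$.

\emph{Returning to $\mathcal B$.} By Lyapunov's theorem, any measurable set can be bisected simultaneously under $P_1,\dots,P_K$. Repeated bisection of $A_i$ gives binary digits that are independent and fair in every class, conditionally on $A_i$. These digits define a measurable map $W:\mathcal B\to[0,1)$ that sends $A_i$ into $I_i$ and has density $\hat P_y$ in class $y$. By~\eqref{eq:stat} and induction, the rounds with statistics $Z_1\circ W,\dots,Z_T\circ W$ have the same weights as above, composed with $W$. They produce $Q_y=P_y\cdot(w_y\circ W)$, and
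\[
\Big\|Q_y-\sum_i1_{A_i}P_y\,\mathbf F_{iy}/\bP_{iy}\Big\|_1=\|\hat P_yw_y-\hat F_y\|_1\le\epsilon.
\]
Together with (c), this gives $\|Q_y-P'_y\|_1\le4\epsilon$.
\end{proof}

\section{Proof of Theorem~\ref{thm:rate}}
\begin{proof}
The upper bound is Lemma~\ref{lem:step}, with $C$ enlarged to cover small $T$.

For the lower bound, let calibrated models $p^1,\dots,p^T$ produce $Q$. Put $D=d(P,P')>0$ and $\epsilon=d(Q,P')$. If $\epsilon>D/4$, the claim holds with any $c\le D/4$, so assume that $\epsilon\le D/4$. The function $\Lambda(\theta)=\log\sum_y\pi_ye^{\theta_y}$ is convex. On $\pi^\perp$ its value and gradient vanish at $0$, and its Hessian is everywhere positive definite. Hence there is $c_0>0$ with $\Lambda(\theta)\ge c_0\|\theta\|^2$ for all $\theta\in\pi^\perp$ with $\|\theta\|\le2D$.

Pointwise in $b$, define
\[
\theta^t=\log(p^t/\pi)+\KL(\pi\|p^t)\,\one\in\pi^\perp,
\]
where the logarithm and the quotient act coordinatewise. Then $\Lambda(\theta^t)=\KL(\pi\|p^t)$. By~\eqref{eq:round} and~\eqref{eq:mono},
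\[
\Delta:=\sum_t\theta^t=\log(P/Q)+\log(G_Q/G_P)\,\one.
\]
Since $G_P=G_{P'}$, we have $\|\Delta-\log(P/P')\|\le2\epsilon$ almost everywhere. On an interval where $\|\log(P/P')\|=D$, it follows that $D/2\le\|\Delta\|\le2D$. On that interval,
\[
\epsilon\ \ge\ \log\frac{G_Q}{G_P}=\sum_t\Lambda(\theta^t)\ \ge\ T\Lambda(\Delta/T)\ \ge\ \frac{c_0D^2}{4T}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:score}}
\begin{proof}
By~\eqref{eq:mono}, a nonincreasing function of $M$ is never increased by a calibrated round.

Conversely, suppose that no calibrated round increases $\Phi$. Convergence of profiles in $L^1$ to a profile implies weak convergence of the posterior laws, since the marginals of $X^B$ converge in total variation and the posteriors converge in probability. So $\Phi(U')\le\Phi(U)$ whenever $U'$ is attainable from $U$.

Let $P$ and $P'$ be profiles on any two spaces, with $M(P)\le M(P')$. Assume first that $P$ has pairwise distinct densities on an atomless space. On the product space define
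\[
U_y(b,b')=\frac{P_y(b)\,G_{P'}(b')}{M(P')},\qquad
U'_y(b,b')=\frac{G_P(b)\,P'_y(b')}{M(P)}.
\]
These profiles have the same posterior laws as $P$ and $P'$, respectively. Also $G_{U'}/G_U=M(P')/M(P)\ge1$. By Theorem~\ref{thm:main}, $U'$ is attainable from $U$, so $\Phi(P')\le\Phi(P)$.

For general $P$, take profiles $\psi^k$ on $[0,1)$ with pairwise distinct densities that tend uniformly to $1$. Put $P^k_y(b,u)=P_y(b)\psi^k_y(u)$. These densities are pairwise distinct, their space is atomless, and $M(P^k)=M(P)M(\psi^k)\le M(P')$. Hence $\Phi(P')\le\Phi(P^k)\to\Phi(P)$.

Thus $M(P)\le M(P')$ always implies $\Phi(P')\le\Phi(P)$. In particular, equal affinities give equal scores, and $\Phi$ is a nonincreasing function of $M$.
\end{proof}

\section{Proofs of the Corollaries}
\begin{proof}[Proof of Corollary~\ref{cor:worst}]
For balanced labels, permuting the densities preserves $G_P$. So (a) follows from Theorem~\ref{thm:main}.

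For (b), the function $\varphi$ is concave and decreases strictly from $1$ to $0$ on $[1/K,1]$. Let $P'$ be attainable, and let $\rho$ be its posterior vector. Apply the inequality of arithmetic and geometric means to the $K-1$ smallest coordinates of $\rho$, and then Jensen's inequality. With expectations taken under $P'$,
\[
M(P)\le M(P')=\E\Big[K\prod_y\rho_y^{1/K}\Big]\le\E\,\varphi\big(\max_y\rho_y\big)\le\varphi\big(1-\err(P')\big).
\]
Hence $1-\err(P')\le\alpha$. For equality, split $\mathcal B$ into $K$ sets on each of which $G_P$ has integral $M(P)/K$. On the $j$-th set let $\rho_j=\alpha$, and let $\rho_y=(1-\alpha)/(K-1)$ for $y\ne j$. Then $P'_y=K\rho_yG_P/M(P)$ is a profile with posterior $\rho$, accuracy $\alpha$ and $G_{P'}=G_P$. It is attainable by Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:notions}]
Let $N_y=\E[1\{Y=y\}/p_y]$, so that the mean weight is $\pi\cdot N$. A calibrated model is classwise calibrated. A classwise calibrated model has $N_y=1$ for all $y$, by conditioning on $p_y$, and so it passes the test. If $p$ passes the test, then $g(N)\le\pi\cdot N\le1$. The normalized profile $Q_y=\pi_yP_y/(N_yp_y)$ therefore satisfies
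\[
G_Q=G_P\,\exp\big(\KL(\pi\|p)\big)/g(N)\ge G_P.
\]
The three attainable sets are thus nested, and the largest is contained in $\{P':G_{P'}\ge G_P\}$. By Theorem~\ref{thm:main}, the smallest already equals this set.
\end{proof}

\end{document}
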